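\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,framed}

\spnewtheorem{observation}{Observation}{\bfseries}{\itshape}
\spnewtheorem{myclaim}{Claim}{\bfseries}{\itshape}

\newcommand{\FPT}{\textsf{FPT}}
\newcommand{\WO}{\textsf{W[1]}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\GF}{\mathbb{F}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\eps}{\varepsilon}

\begin{document}\sloppy

\title{Near-Tight W[1]-Hardness of Approximating Multi-Layered Assignment, Parameterized by the Number of Items}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{W[1]-Hardness of Approximating Multi-Layered Assignment}
\institute{}
\maketitle

\begin{abstract}
In the multi-layered \textsc{Assignment} problem of Steindl and Zehavi, $n$ agents rank $m$ items in each of $\ell$ layers, and one looks for a single assignment that is Pareto optimal in as many layers as possible. Running serial dictatorship in every layer and keeping the most frequent outcome gives an $\ell$-approximation, and an $m!$-approximation if the preference lists are complete. We prove that, unless $\FPT=\WO$, no deterministic algorithm with running time $f(m)\cdot(n\ell)^{\OO(1)}$ improves the exponent of either ratio. For every $\eps>0$, the ratio $(m!)^{1-\eps}$ is \WO-hard to achieve for complete lists, and the ratio $\ell^{1-\eps}$ is \WO-hard to achieve for lists of length at most one. Even if the lists are complete and some assignment is Pareto optimal in all layers, it is \WO-hard to find one that is Pareto optimal in a $C^{-m}$ fraction of them, for every constant $C>1$. On the positive side, we give a randomized fixed-parameter algorithm with ratio $2\,m!\,\ell^{1-1/(m+1)}$ for arbitrary lists.
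\end{abstract}

\section{Introduction}

In the \textsc{Assignment} problem, also known as house allocation, $m$ indivisible items are to be distributed among $n$ agents. Every agent ranks the items that it finds acceptable and may receive at most one of them. The usual efficiency requirement is \emph{Pareto optimality}: it should be impossible to help one agent without harming another. This requirement is easy to meet. In \emph{serial dictatorship}, the agents take turns picking their favorite remaining item, and the outcome is always Pareto optimal~\cite{AS98}.

A single ranking per agent is often too little information. Rankings may depend on a criterion, or on a scenario that is unknown when the decision is made. Following the work of Chen et al.~\cite{CNS18} on stable marriage, Steindl and Zehavi~\cite{SZ20} therefore considered instances with $\ell$ preference profiles, called \emph{layers}. They call an assignment \emph{$\alpha$-globally optimal} if it is Pareto optimal in at least $\alpha$ layers. When the layers are equally likely scenarios, maximizing $\alpha$ means maximizing the probability of an efficient outcome, an objective studied by Aziz et al.~\cite{AHR17}.

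Deciding whether an $\alpha$-globally optimal assignment exists is \textsf{NP}-hard already for two layers~\cite{AHR17,SZ20}. Steindl and Zehavi showed that the problem is fixed-parameter tractable (\FPT) with respect to $n$ and with respect to $m+\ell$, but \WO-hard with respect to $m$. The hard case is a natural one: a few positions, many applicants and many scenarios. Among the directions that they proposed are two ways around hardness. One is to settle for a \emph{parameterized approximation} of the number of layers. The other is to assume that the preference lists are \emph{complete}.

There is an obvious benchmark for both directions. Fix an order of the agents, run serial dictatorship in every layer, and return the most frequent outcome. This is an $\ell$-approximation. For complete lists it is also an $m!$-approximation, although it then ignores all agents except the first $m$. One would expect to do much better by examining all the agents and spending time that depends arbitrarily on $m$. We show that, unless $\FPT=\WO$, neither exponent can be improved.

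We know of no earlier work on the parameterized approximability of this problem; see~\cite{FKLM20} for a survey of the general area. In a related model with cardinal utilities, Kawase et al.~\cite{KRS26} proved that it is \textsf{NP}-hard to approximate within $\ell^{1-\eps}$ the number of dimensions in which welfare is maximized. Their hard instances have two agents, and so are easy when the number of items is the parameter. The closest parameterized results concern \textsc{Set Intersection}, where $k$ subsets of an $N$-element universe are to be chosen so that their intersection is large. Lin~\cite{Lin18} proved that it is \WO-hard to approximate within a factor $N^{c(k)}$, where $c(k)$ tends to zero as $k$ grows; see also Bukh et al.~\cite{BKN21}. Many other lower bounds in the area assume the Exponential-Time Hypothesis or a strengthening of it, and refutations of that hypothesis have recently been announced (see~\cite{Mol26}). We assume only $\FPT\neq\WO$.

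\smallskip
\noindent\textbf{Contributions and Methods.}
Let $\opt$ denote the largest $\alpha$ for which an $\alpha$-globally optimal assignment exists. Table~\ref{tab:results} lists our results. All our reductions are deterministic, so they exclude deterministic \FPT\ algorithms unless $\FPT=\WO$. They exclude randomized ones unless \WO\ has randomized \FPT\ algorithms.

\begin{table}[t]
\centering
\begin{tabular}{l|l|l}
Lists & Achievable ratio & \WO-hard ratio\\
\hline
complete & $m!$ [O.\ref{obs:sd}] & $(m!)^{1-\eps}$ [T.\ref{thm:complete}]\\
complete, with $\opt=\ell$\ \ & $m!$ [O.\ref{obs:sd}] & $C^{m}$ [T.\ref{thm:perfect}]\\
arbitrary & $\ell$ [O.\ref{obs:sd}], \ $2\,m!\,\ell^{1-1/(m+1)}$ [T.\ref{thm:algorithm}]$^{\dagger}$\ \ & $g(m)\,\ell^{1-\eps}$ [T.\ref{thm:incomplete}]
\end{tabular}
\smallskip
\caption{Approximating $\opt$ with respect to the parameter $m$. The hardness results hold for all constants $\eps>0$ and $C>1$ and every computable function $g$. The algorithm marked $\dagger$ is randomized.}
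\label{tab:results}
\end{table}

\smallskip
\noindent\textbf{Complete Preferences.}
Our main result is that, for complete lists, it is \WO-hard with respect to $m$ to distinguish $\opt\geq(m!)^{-\eps}\ell$ from $\opt\leq(m!)^{-1+\eps}\ell$. The difficulty is that complete lists cannot forbid anything. Any agent may fill any vacancy, so an assignment that encodes an almost correct solution to a hard problem could be almost as good as one that encodes a correct solution. We prevent this with a chain of \emph{guards}, who are meant to hold most of the items. In a layer where one part of the encoding is missing, Pareto optimality forces every guard off its intended item. An assignment that displaces every guard, in turn, is Pareto optimal in at most a $(m!)^{-1+\eps}$ fraction of the layers. A second construction shows that it is \WO-hard to distinguish $\opt=\ell$ from $\opt<C^{-m}\ell$.

\smallskip
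\noindent\textbf{Incomplete Preferences.}
For lists of length at most one, we prove that it is \WO-hard with respect to $m+\alpha$ to find an $\alpha$-globally optimal assignment even when $\opt\geq\ell^{1-\eps}$. The proof follows Lin's idea~\cite{Lin18} of composing a hard instance with an extremal graph; we use the norm graphs of Koll\'ar et al.~\cite{KRS96}. It also shows that the multicolored version of \textsc{Set Intersection} is \WO-hard to approximate within $N^{1-\eps}$. As far as we know, no exponent independent of $k$ was known for that problem under $\FPT\neq\WO$. Our randomized algorithm shows that an exponent below $1$ is possible if it may depend on $m$.

\smallskip
\noindent\textbf{The Source of the Gap.}
All three reductions start from a system of constraints that either has a solution, or can be satisfied only by giving many values to many variables. The \WO-hardness of this problem is a form of the \emph{Average Baby PIH}, conjectured by Guruswami et al.~\cite{GRS24} and proved by Liu et al.~\cite{LCLLZ25}. We include a short proof of the form that we need, based on the linear encoding of cliques used by Lin~\cite{Lin21} and Chen et al.~\cite{CFLL25}.

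\section{Preliminaries}
\label{sec:prelim}

We write $[t]$ for $\{1,\ldots,t\}$ and $\GF_q$ for the field with $q$ elements.

\smallskip
\noindent\textbf{Multi-Layered Assignment.}
An instance consists of a set $A$ of $n$ agents, a set $I$ of $m$ items, and $\ell$ layers, which need not be distinct. In each layer, each agent has a \emph{preference list}, which is a linear order on a subset of $I$. The lists are \emph{complete} if each of them contains all of $I$. For sets of items $B$ and $B'$, writing $B>B'$ in a list means that all of $B$ is preferred to all of $B'$.

An \emph{assignment} is a matching between agents and items. A matched item is \emph{allocated}, and its partner is its \emph{holder}. An assignment is \emph{legal} in a layer if every allocated item is on the list of its holder. Agents prefer every listed item to receiving nothing.

\smallskip
\noindent\textbf{Pareto Optimality.}
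An assignment is \emph{Pareto optimal} in a layer if it is legal there and no legal assignment makes some agent better off and no agent worse off. Its \emph{envy graph} in the layer has the allocated items as vertices, and an arc $b\to c$ whenever the holder of $b$ prefers $c$ to $b$. A \emph{trading cycle} is a directed cycle in this graph. A \emph{self loop} consists of an agent and an unallocated item that the agent prefers to what it has.

\begin{proposition}[see \cite{AS98,SZ20}]\label{prop:po}
A legal assignment is Pareto optimal if and only if it has neither a trading cycle nor a self loop. Every outcome of serial dictatorship is Pareto optimal.
\end{proposition}

In particular, if the lists are complete and $n\geq m$, then an assignment is Pareto optimal in a layer exactly when it allocates all items and has no trading cycle. This depends only on the lists of the $m$ holders.

\smallskip
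\noindent\textbf{Parameterized Approximation.}
Let $\val(p)$ be the number of layers in which the assignment $p$ is Pareto optimal, so that $\opt=\max_p\val(p)$. An algorithm has \emph{ratio} $\rho$ if it returns an assignment $p$ with $\val(p)\geq\opt/\rho$. It is an \FPT\ algorithm with respect to $m$ if it runs in time $f(m)\cdot(n\ell)^{\OO(1)}$ for a computable function $f$.

In \textsc{Multicolored Clique}, the vertices of a graph $G$ are partitioned into classes $V_1,\ldots,V_k$, and the question is whether some clique meets every class. This problem is \WO-hard with respect to $k$~\cite{CFK15}. We say that it is \emph{\WO-hard to distinguish} two kinds of instances if a deterministic parameterized reduction maps the yes-instances of \textsc{Multicolored Clique} to the first kind and the no-instances to the second. By Proposition~\ref{prop:po}, $\val(p)$ is computable in polynomial time. Hence, if it is \WO-hard to distinguish $\opt\geq a$ from $\opt\leq b$, then no deterministic \FPT\ algorithm has ratio less than $a/b$ unless $\FPT=\WO$.

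\section{Approximation Algorithms}

We begin with the benchmark from the introduction.

\begin{observation}\label{obs:sd}
One can find in polynomial time an assignment $p$ with $\val(p)\geq1$. If the lists are complete, then also $\val(p)\geq\ell/m!$.
\end{observation}
\begin{proof}
Run serial dictatorship in every layer with the same order of agents, and return a most frequent outcome. If the lists are complete, then the holders are always the first $\min\{n,m\}$ agents, so at most $m!$ different outcomes occur.\qed
\end{proof}

For arbitrary lists, we improve on the ratio $\ell$ by solving the problem exactly on a small sample of layers. The analysis is the Occam's razor argument of learning theory~\cite{BEHW87}.

\begin{theorem}\label{thm:algorithm}
Let $\delta=\opt/\ell$. There is a randomized \FPT\ algorithm with respect to $m$ that, with probability at least $1/2$, returns an assignment $p$ with $\val(p)\geq\frac12\delta(\delta/m!)^m\ell$ and with $\opt/\val(p)\leq 2\,m!\,\ell^{1-1/(m+1)}$.
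\end{theorem}
\begin{proof}
We first show how to find an assignment that is Pareto optimal in $t$ given layers, if there is one. Guess the set $J$ of allocated items and, for each of the $t$ layers, a linear order on $J$. Allow agent $a$ to hold $b\in J$ if, in each of these layers, $a$ lists $b$ and every item that $a$ prefers to $b$ lies in $J$ and precedes $b$ in the guessed order. Call an agent \emph{required} if it lists an item outside $J$ in one of these layers. By Proposition~\ref{prop:po}, an assignment is Pareto optimal in all $t$ layers if and only if, for some guess, it uses only allowed pairs and covers $J$ and all required agents. For each of the at most $2^m(m!)^t$ guesses, this is a weighted bipartite matching problem.

We may assume that $m\geq2$, since otherwise we can try all assignments. We may also assume that $\delta$ is known, since we can try its $\ell$ possible values and keep the best result. Put $\eta=\frac12\delta(\delta/m!)^m$, and let $t$ be the least positive integer with $(m!/\delta)^t\geq n+1$. A \emph{trial} samples $t$ layers independently and uniformly and runs the procedure above on them.

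An optimal assignment is Pareto optimal in all sampled layers with probability $\delta^t$. There are at most $(n+1)^m$ assignments. So the probability that some $p$ with $\val(p)<\eta\ell$ is Pareto optimal in all sampled layers is at most $(n+1)^m\eta^t\leq\delta^t/2$. Thus a trial returns an assignment of value at least $\eta\ell$ with probability at least $\delta^t/2$, and $\lceil2\delta^{-t}\rceil$ trials suffice. Up to polynomial factors, they take time $2^m(m!/\delta)^t\leq2^m\,m!\,(n+1)\ell$.

Finally, we return the better of this result and that of Observation~\ref{obs:sd}. The ratio is at most
\[
\min\{\delta\ell,\ 2(m!/\delta)^m\}\leq(\delta\ell)^{\frac{m}{m+1}}\bigl(2(m!/\delta)^m\bigr)^{\frac1{m+1}}\leq2\,m!\,\ell^{1-\frac1{m+1}},
\]
as claimed.\qed
\end{proof}

\section{A \WO-Hard Gap Problem}

We now define the problem from which all our reductions start.

\begin{definition}
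A \emph{system} consists of a set $X$ of $s\geq1$ variables, an alphabet $\Sigma$, and nonempty families $\FF_1,\ldots,\FF_K$ of partial functions from $X$ to $\Sigma$. We view partial functions as subsets of $X\times\Sigma$. A \emph{selection} is a choice of $F_i\in\FF_i$ for every $i\in[K]$. For its union $W=F_1\cup\dots\cup F_K$, we write $W(x)=\{z\mid(x,z)\in W\}$. The system is
\begin{itemize}
\item \emph{consistent} if the union of some selection is contained in a function $y:X\to\Sigma$;
\item \emph{$r$-scattered} if, for every selection, at least $s/2$ variables $x$ satisfy $|W(x)|\geq2r$.
\end{itemize}
\end{definition}

In an $r$-scattered system, every selection satisfies $|W|\geq rs$. The next lemma is a variant of the theorem of Liu et al.~\cite{LCLLZ25}.

\begin{lemma}\label{lem:gap}
For every fixed integer $r\geq1$, it is \WO-hard with respect to $K+s$ to distinguish consistent systems from $r$-scattered systems.
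\end{lemma}
\begin{proof}
Let $(G,V_1,\ldots,V_k)$ be an instance of \textsc{Multicolored Clique}, and put $u=2r$. We may assume that $k\geq2u$, by adding classes that consist of one vertex adjacent to all others. Let $q$ be the least prime with $q\geq2ku^4$. Let $\Sigma$ be the smallest vector space over $\GF_q$ with at least $|V(G)|$ elements, and identify the vertices of $G$ with distinct vectors of $\Sigma$. Let $X=\GF_q^k$, with unit vectors $e_1,\ldots,e_k$.

We create a family $\FF_{x,T}$ for every $x\in X$ and every $T\subseteq[k]$ of size $2u$. For each $z\in\Sigma$ and each clique $(v_i)_{i\in T}$ with $v_i\in V_i$, this family contains the partial function
\[
\Bigl\{\Bigl(x+\sum_{i\in T}\lambda_ie_i,\ z+\sum_{i\in T}\lambda_iv_i\Bigr)\ \Big|\ \lambda\in\GF_q^T\Bigr\}.
\]
The numbers of variables and families depend only on $k$ and $r$. Each family has at most $q|V(G)|^{2u+1}$ members, so for fixed $r$ this is a parameterized reduction. If a family is empty, then $G$ is a no-instance, and we output a fixed $r$-scattered system instead (one variable, and $2r$ families that force different values).

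If $(v_1,\ldots,v_k)$ is a multicolored clique, then the function $y(x)=\sum_ix_iv_i$ contains a member of every family, so the system is consistent.

Now suppose that $G$ has no multicolored clique, and let $W$ be the union of a selection. Call $x$ \emph{light} if $|W(x)|\leq u$. Call $v\in\Sigma$ an \emph{$i$-slope} at $(x,z)$ if $(x+\lambda e_i,z+\lambda v)\in W$ for all $\lambda\in\GF_q$. Call $x$ \emph{$i$-ambiguous} if, for some $z$, there are two different $i$-slopes at $(x,z)$.

\begin{myclaim}
Every line $\{x_0+\lambda e_i\mid\lambda\in\GF_q\}$ contains at most $u^4$ points that are both light and $i$-ambiguous.
\end{myclaim}
\begin{proof}
We may assume that the line has two light points. A \emph{lift} is a map $\lambda\mapsto z+\lambda v$ such that $z+\lambda v\in W(x_0+\lambda e_i)$ for all $\lambda$. A lift is determined by its values at the two light points, so there are at most $u^2$ lifts. Two different lifts agree in at most one point, and at every $i$-ambiguous point of the line two different lifts agree.\qed
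\end{proof}

\begin{myclaim}
Every light point is $i$-ambiguous for some $i\in[k]$.
\end{myclaim}
\begin{proof}
Suppose that a light point $x$ is not. For $z\in W(x)$, let $v_i(z)$ be the unique $i$-slope at $(x,z)$, if it exists. As $G$ has no multicolored clique, for every $z\in W(x)$ there is a pair $T_z=\{i,j\}$ for which the following statement fails: $v_i(z)$ and $v_j(z)$ exist, lie in $V_i$ and $V_j$ respectively, and are adjacent. Since $|W(x)|\leq u$, some $T\subseteq[k]$ of size $2u$ contains all these pairs. The selected member of $\FF_{x,T}$ is given by some $z\in W(x)$ and a clique $(v_i)_{i\in T}$. Each $v_i$ is an $i$-slope at $(x,z)$, so $v_i=v_i(z)$. This contradicts the choice of $T_z$.\qed
\end{proof}

There are $q^{k-1}$ lines in each of the $k$ directions. By the two claims, at most $kq^{k-1}u^4\leq q^k/2$ points are light. Hence the system is $r$-scattered.\qed
\end{proof}

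\section{Inapproximability for Complete Preferences}

In both reductions of this section we describe one \emph{random layer}, and afterwards replace it by an explicit list of layers. In the random layer, every agent has a \emph{private order}, which is a uniformly random linear order on $I$. Each set of items that appears in an agent's list is arranged according to that agent's private order. All random choices are independent.

We need two lemmas. The first says that private orders rarely make a given assignment Pareto optimal. Random preferences in this model were analyzed by Frieze and Pittel~\cite{FP95}; a crude bound is enough for us.

\begin{lemma}\label{lem:random}
Let $t$ agents hold the items of a set $B$ of size $t$, and let them rank $B$ by independent uniformly random orders. The probability that there is no trading cycle within $B$ is at most $(41/t)^t$.
\end{lemma}
\begin{proof}
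Suppose that the envy graph on $B$ is acyclic. Put $R_1=B$, let $J_i$ be the set of sinks of the subgraph induced by $R_i$, and put $R_{i+1}=R_i\setminus J_i$. This yields an ordered partition $(J_1,\ldots,J_h)$ of $B$ into nonempty sets.

We bound the probability of obtaining a given ordered partition. Write $n_i=|J_i|$, $\rho_i=|R_i|$ and $n_0=t$. The holder of an item of $J_1$ ranks it first in $B$, which has probability $1/t=n_0/\rho_1^2$. For $i\geq2$, the holder of an item of $J_i$ ranks it first in $R_i$ but not in $R_{i-1}$. This has probability $1/\rho_i-1/\rho_{i-1}\leq n_{i-1}/\rho_i^2$. These events are independent, and $\prod_i\rho_i^{n_i}\geq t!$. So the ordered partitions with sizes $n_1,\ldots,n_h$ together have probability at most
\[
\frac{t!}{\prod_in_i!}\cdot\frac{\prod_in_{i-1}^{n_i}}{(t!)^2}
=\frac1{t!}\prod_{i=1}^h\frac{n_{i-1}^{n_i}}{n_i!}
\leq\frac1{t!}\prod_{i=1}^he^{n_{i-1}}\leq\frac{e^{2t}}{t!}.
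\]
There are fewer than $2^t$ sequences of sizes, and $t!\geq(t/e)^t$. The total is therefore at most $(2e^3/t)^t\leq(41/t)^t$.\qed
\end{proof}

If an agent moves an item that it does \emph{not} hold to the front of its order on $B$, then no arc of the envy graph disappears. So trading cycles under the private orders survive such changes.

The second lemma is a standard use of universal hashing~\cite{CW79}.

\begin{lemma}\label{lem:hash}
Given nonempty finite sets $U$ and $\Lambda$ and positive integers $M$ and $Z$, one can compute in time $f(M,Z,|\Lambda|)\cdot|U|^{\OO(1)}$, for a computable $f$, a list of labelings $U\to\Lambda$ with the following property. If an event depends only on the labels of a fixed set of at most $M$ elements, then its frequency in the list is within $1/Z$ of its probability under independent uniform labels.
\end{lemma}
\begin{proof}
Let $H$ be the least prime with $H\geq M^2Z$. Identify $U$ with a subset of $\GF_H^D$, where $H^D\leq H|U|$. For every $w\in\GF_H^D$ and every map $\varphi:\GF_H\to\Lambda$, list the labeling $u\mapsto\varphi(\langle w,u\rangle)$. For a uniform $w$, the inner products with at most $M$ given elements are distinct except with probability at most $M^2/H\leq1/Z$. When they are distinct, a uniform $\varphi$ gives these elements independent uniform labels.\qed
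\end{proof}

We are ready to prove our main result.

\begin{theorem}\label{thm:complete}
For every fixed $0<\eps<1/2$, it is \WO-hard with respect to $m$ to distinguish instances with complete lists and $\opt\geq(m!)^{-\eps}\ell$ from instances with complete lists and $\opt\leq(m!)^{-1+\eps}\ell$.
\end{theorem}
\begin{proof}
Fix an integer $r\geq3/\eps$, and take a system that is consistent or $r$-scattered. Put
\[
L=rK,\qquad t=rs\,\bigl(41(r+1)K\bigr)^r,\qquad m=(K+L)t,\qquad Q=m^{m/(rs)}.
\]
These are integers that depend only on $K$, $s$ and $r$.

The item set consists of disjoint blocks $S_1,\ldots,S_K$ and $B_1,\ldots,B_L$, each of size $t$. We write $B_0=S_1\cup\dots\cup S_K$. There are two types of agents, and every agent has a designated item, called its \emph{home}.
\begin{itemize}
\item For all $i\in[K]$, $b\in S_i$ and $F\in\FF_i$, there is a \emph{candidate} $(b,F)$ with home $b$.
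\item For every $b\in B_1\cup\dots\cup B_L$, there is exactly one \emph{guard} with home $b$.
\end{itemize}
Every item is the home of some agent, so $n\geq m$. An agent is \emph{at home} in an assignment if it holds its home.

In the random layer, each pair in $X\times\Sigma$ is \emph{on} with probability $1/Q$. A candidate $(b,F)$ is \emph{active} if all pairs of $F$ are on. The lists are as follows.

\begin{framed}
\begin{itemize}
\item Inactive candidate: $\ B_L>\dots>B_1>B_0$.
\item Active candidate with home $b$: $\ b>B_L>\dots>B_1>B_0\setminus\{b\}$.
\item Guard with home $b\in B_j$:\\
$B_{j-1}>\dots>B_0>b>B_L>\dots>B_{j+1}>B_j\setminus\{b\}$.
\end{itemize}
\end{framed}

\begin{myclaim}\label{cl:yes}
If the system is consistent, then some assignment is Pareto optimal in the random layer with probability at least $m^{-m/r}$.
\end{myclaim}
\begin{proof}
Take a selection $F_1,\ldots,F_K$ contained in a function $y$. Give every $b\in S_i$ to the candidate $(b,F_i)$, and put every guard at home. With probability $Q^{-s}=m^{-m/r}$, all $s$ pairs of $y$ are on. The chosen candidates are then active and hold their first choices. Every arc of the envy graph leads from some $B_j$ to a block $B_{j'}$ with $j'<j$, so there is no trading cycle.\qed
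\end{proof}

The next claim is the purpose of the guards. A single guard at home forces every family to be represented by an active candidate.

\begin{myclaim}\label{cl:guard}
Suppose that an assignment is Pareto optimal in a layer and has a guard at home. Then, for every $i\in[K]$, some item of $S_i$ is held by an active candidate that is at home.
\end{myclaim}
\begin{proof}
Let the guard hold its home $b\in B_j$. All items are allocated, and the guard prefers every item $c\in B_0\cup\dots\cup B_{j-1}$ to $b$. Since there is no trading cycle of length two, the holder of such an item $c$ prefers $c$ to $b$.

By the form of the lists, the holder of $c$ is not an inactive candidate. If it is an active candidate, then $c$ is its home. It is also not a guard with home in $B_{j'}$ for $j'>j$, because such a guard ranks $B_j$ above $B_{j-1},\ldots,B_0$.

Thus each of the $Kt+(j-1)t+1$ items of $B_0\cup\dots\cup B_{j-1}\cup\{b\}$ is held either by an active candidate at home or by one of the $jt$ guards with homes in $B_1\cup\dots\cup B_j$. It follows that at least $(K-1)t+1$ active candidates are at home. Their homes lie in the $K$ blocks $S_1,\ldots,S_K$ of size $t$, so they meet every one of these blocks.\qed
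\end{proof}

\begin{myclaim}\label{cl:no}
If the system is $r$-scattered, then every assignment is Pareto optimal in the random layer with probability at most $m^{-m(r-1)/(r+1)}$.
\end{myclaim}
\begin{proof}
Fix an assignment $p$. We may assume that it allocates all items. Whether a guard is at home depends only on $p$, so we can distinguish two cases.

First, suppose that some guard is at home. There are at most $t^K$ ways to choose, for each $i\in[K]$, a candidate that is at home in $S_i$. Each choice defines a selection, whose union has at least $rs$ pairs. So the chosen candidates are all active with probability at most $Q^{-rs}=m^{-m}$. By Claim~\ref{cl:guard}, $p$ is Pareto optimal with probability at most $t^Km^{-m}$. This is at most $m^{-mr/(r+1)}$, because $t\leq m$ and $K\leq m/(r+1)$.

Second, suppose that no guard is at home. For $j\in[L]$, every holder of an item of $B_j$ ranks $B_j$ by its private order, except that a guard with home in $B_j$ moves its home to the front. That guard does not hold its home. Hence, if $p$ is Pareto optimal, then the private orders give no trading cycle within any of $B_1,\ldots,B_L$. Different blocks have different holders, so by Lemma~\ref{lem:random} this has probability at most $(41/t)^{tL}$. By the choice of $t$, we have $41/t=41(r+1)K/m\leq m^{-(r-1)/r}$. Since $tL=mr/(r+1)$, the bound follows.\qed
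\end{proof}

It remains to list the layers. Let $U$ be the disjoint union of $X\times\Sigma$ and the set of agents. A label consists of a number in $[Q]$ and a linear order on $I$. A pair is on if its number is $1$, and the private order of an agent is the order in its label. Whether a fixed assignment is Pareto optimal depends on the labels of a fixed set of at most $m(s+1)$ elements. We apply Lemma~\ref{lem:hash} with $M=m(s+1)$ and $Z=m^m$, and create one layer for each labeling. This is a parameterized reduction.

We use the inequalities $2^r\leq m!\leq m^m\leq(m!)^2$. If the system is consistent, then Claim~\ref{cl:yes} gives
\[
\opt/\ell\geq m^{-m/r}-m^{-m}\geq\tfrac12(m!)^{-2/r}\geq(m!)^{-3/r}.
\]
If it is $r$-scattered, then Claim~\ref{cl:no} gives
\[
\opt/\ell\leq m^{-m(r-1)/(r+1)}+m^{-m}\leq2(m!)^{-1+2/r}\leq(m!)^{-1+3/r}.
\]
As $3/r\leq\eps$, the theorem follows from Lemma~\ref{lem:gap}.\qed
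\end{proof}

\begin{corollary}
Let $\eps>0$. Unless $\FPT=\WO$, no deterministic \FPT\ algorithm with respect to $m$ has ratio $(m!)^{1-\eps}$ on instances with complete lists.
\end{corollary}

The yes-instances of Theorem~\ref{thm:complete} are only guaranteed to have an assignment that is Pareto optimal in a small fraction of the layers. We next show that a superexponential loss remains even when one assignment is Pareto optimal in all of them.

\begin{theorem}\label{thm:perfect}
For every fixed $C>1$, it is \WO-hard with respect to $m$ to distinguish instances with complete lists and $\opt=\ell$ from instances with complete lists and $\opt<C^{-m}\ell$.
\end{theorem}
\begin{proof}
We may assume that $C$ is an integer. Put $Q=2(2C)^4$ and $r=Q^2$, so that $(1-1/Q)^{2r}\leq1/Q$. Take a system that is consistent or $r$-scattered, and put $t=41(2C)^{K(s+1)}$.

The item set consists of disjoint blocks $S_1,\ldots,S_K$ of size $t$, whose union we call $S$, and an item $c_{x,j}$ for all $x\in X$ and $j\in[Kt]$. Thus $m=Kt(s+1)$ and $(41/t)^t=(2C)^{-m}$. As before, there is a candidate $(b,F)$ with home $b$ for all $i\in[K]$, $b\in S_i$ and $F\in\FF_i$. In addition, there is a \emph{tester} $(x,z,j)$ with home $c_{x,j}$ for all $x\in X$, $z\in\Sigma$ and $j\in[Kt]$. Again $n\geq m$.

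In the random layer, each tester is \emph{early} with probability $1/Q$, and \emph{late} otherwise. For a partial function $F$, let $E_F$ be the set of items $c_{x,j}$ such that $F$ is defined at $x$ and the tester $(x,F(x),j)$ is early. The lists are as follows.

\begin{framed}
\begin{itemize}
\item Early tester with home $c$: $\ c>S>$ all other items.
\item Late tester with home $c$: $\ S>c>$ all other items.
\item Candidate $(b,F)$: $\ E_F>b>S\setminus\{b\}>$ all other items.
\end{itemize}
\end{framed}

\noindent\emph{The consistent case.}
Take a selection $F_1,\ldots,F_K$ contained in a function $y$. Give every $b\in S_i$ to $(b,F_i)$ and every $c_{x,j}$ to $(x,y(x),j)$. Each arc of the envy graph leads from the item of a late tester to $S$, or from $S$ to the item of an early tester. So this assignment is Pareto optimal for every outcome of the random choices.

\smallskip
\noindent\emph{The scattered case.}
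Fix an assignment $p$ that allocates all items. We show that it is Pareto optimal with probability at most $(2C)^{-m}$.

Suppose first that, for some $i$, no holder of an item of $S_i$ is at home. Each of these holders ranks $S_i$ by its private order, except that it may move an item that it does not hold to the front. Lemma~\ref{lem:random} gives the bound.

Otherwise, for each $i\in[K]$ choose an item $b_i\in S_i$ that is held by a candidate $(b_i,F_i)$, and let $W=F_1\cup\dots\cup F_K$. Consider an item $c=c_{x,j}$ with $|W(x)|\geq2r$. There is a value $z_c$, determined by $p$, such that the holder of $c$ prefers all of $S$ to $c$ whenever $(x,z_c,j)$ is late. Indeed, if the holder is a tester $(x,z,j)$, take $z_c=z$. If it is a candidate $(b,F)$ with $F$ defined at $x$, take $z_c=F(x)$. Every other agent always prefers $S$ to $c$, and then any $z_c$ will do.

On the other hand, if $(x,z,j)$ is early for some $z\in W(x)$, then $c\in E_{F_i}$ for some $i$, and there is an arc $b_i\to c$. So, unless there is a trading cycle of length two, either $(x,z_c,j)$ is early or all testers $(x,z,j)$ with $z\in W(x)$ are late. This event has probability at most
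\[
1/Q+(1-1/Q)^{2r}\leq2/Q=(2C)^{-4}.
\]
For different items $c$, these events concern disjoint sets of testers and are therefore independent. At least $sKt/2\geq m/4$ items $c$ are of this kind, which gives the bound $(2C)^{-m}$.

\smallskip
To list the layers, label each agent with a number in $[Q]$ and a private order, and let a tester be early if its number is $1$. The list of an agent depends on the labels of a fixed set of at most $1+sKt\leq m$ agents. We apply Lemma~\ref{lem:hash} with $M=m^2$ and $Z=(2C)^m$. A consistent system gives $\opt=\ell$, and an $r$-scattered system gives $\opt\leq2(2C)^{-m}\ell<C^{-m}\ell$. The theorem follows from Lemma~\ref{lem:gap}.\qed
\end{proof}

\section{Inapproximability for Incomplete Preferences}

When lists may be incomplete, guards are not needed, since an agent can simply reject an item. The task now is to make the gap almost as large as the number of layers. Lemma~\ref{lem:hash} creates too many layers for this, so we use an algebraic tool.

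\begin{proposition}[Koll\'ar et al.~\cite{KRS96}]\label{prop:krs}
Let $a_{ij}$ and $c_j$, for $i,j\in[R]$, be elements of a field such that $a_{ij}\neq a_{ij'}$ whenever $j\neq j'$. Then the equations $\prod_{i=1}^R(w_i-a_{ij})=c_j$, for $j\in[R]$, have at most $R!$ common solutions $(w_1,\ldots,w_R)$.
\end{proposition}

For a prime power $Q$, let $\mathrm{N}:\GF_{Q^R}\to\GF_Q$ be the norm, $\mathrm{N}(w)=\prod_{i=1}^Rw^{Q^{i-1}}$. Each map $w\mapsto w^{Q^{i-1}}$ is a field automorphism. Taking $w_i=w^{Q^{i-1}}$ and $a_{ij}=-u_j^{Q^{i-1}}$ in Proposition~\ref{prop:krs} gives the following consequence, as in~\cite{KRS96}.

\begin{corollary}\label{cor:norm}
For distinct $u_1,\ldots,u_R\in\GF_{Q^R}$ and arbitrary $c_1,\ldots,c_R\in\GF_Q$, at most $R!$ elements $w\in\GF_{Q^R}$ satisfy $\mathrm{N}(w+u_j)=c_j$ for all $j\in[R]$.
\end{corollary}

\begin{theorem}\label{thm:incomplete}
Fix $0<\eps<1/2$, and consider instances whose lists have length at most one, given together with an integer $\alpha\leq\ell^{\eps}$. It is \WO-hard with respect to $m+\alpha$ to distinguish $\opt\geq\ell^{1-\eps}$ from $\opt<\alpha$. Moreover, unless $\FPT=\WO$, no deterministic \FPT\ algorithm with respect to $m$ has ratio $g(m)\,\ell^{1-2\eps}$ on these instances, for any computable function $g$.
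\end{theorem}
\begin{proof}
We may assume that $g\geq1$. Fix an integer $r\geq2/\eps$, and take a system that is consistent or $r$-scattered. Put $R=rs$ and $\alpha=R!+1$. Let $Q$ be the least power of two such that $Q\geq\alpha\,g(K)$ and $Q^R\geq s|\Sigma|$. Then $Q^R\leq(2\alpha\,g(K))^Rs|\Sigma|$, so we can afford time polynomial in $Q^R$. Fix an injection $\iota:X\times\Sigma\to\GF_{Q^R}$.

The items are $b_1,\ldots,b_K$. There is a layer $(w,h)$ for every $w\in\GF_{Q^R}$ and every map $h:X\to\GF_Q$. Thus $\ell=Q^{(r+1)s}$ and $\alpha\,g(m)\leq Q\leq\ell^{\eps}$. There is a candidate $(i,F,h')$ for all $i\in[K]$, $F\in\FF_i$ and $h':X\to\GF_Q$. There is also a \emph{dummy} for every item and every layer. In layer $(w,h)$, the lists are as follows.

\begin{framed}
\begin{itemize}
\item The candidate $(i,F,h')$ lists only $b_i$ if $h'=h$ and $\mathrm{N}(w+\iota(x,z))=h(x)$ for all $(x,z)\in F$.
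\item The dummy of item $b_i$ and layer $(w,h)$ lists only $b_i$.
\item All other lists are empty.
\end{itemize}
\end{framed}

\noindent\emph{The consistent case.}
Take a selection $F_1,\ldots,F_K$ contained in a function $y$. For each $w$, define $h_w(x)=\mathrm{N}(w+\iota(x,y(x)))$. Some map $h$ equals $h_w$ for at least $Q^{R-s}$ elements $w$. Give each $b_i$ to $(i,F_i,h)$. In every layer $(w,h)$ with $h_w=h$, all items are allocated and each holder has its first choice. Hence
\[
\opt\geq Q^{(r-1)s}=\ell^{1-2/(r+1)}\geq\ell^{1-\eps}.
\]

\noindent\emph{The scattered case.}
Let $p$ be an assignment. If an item is unallocated, then in every layer its dummy has a self loop or holds an unlisted item, so $\val(p)=0$. If a dummy holds an item, then $p$ is legal in at most one layer. We may therefore assume that each $b_i$ is held by a candidate. For $p$ to be legal in any layer, these candidates must have the form $(i,F_i,h)$ with a common map $h$.

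Then $p$ is legal only in layers $(w,h)$ that satisfy $\mathrm{N}(w+\iota(x,z))=h(x)$ for all $(x,z)\in F_1\cup\dots\cup F_K$. This union has at least $R$ elements. By Corollary~\ref{cor:norm}, $\val(p)\leq R!<\alpha$.

\smallskip
The first statement now follows from Lemma~\ref{lem:gap}. For the second, note that in the consistent case an algorithm with ratio $g(m)\,\ell^{1-2\eps}$ returns an assignment of value at least $\ell^{\eps}/g(m)\geq\alpha$.\qed
\end{proof}

In \textsc{Multicolored Set Intersection}, we are given $k$ families of subsets of an $N$-element universe. We must choose one set from each family so as to maximize the size of the intersection.

\begin{corollary}
For every fixed $0<\eps<1/2$, it is \WO-hard with respect to $k$ to distinguish instances of \textsc{Multicolored Set Intersection} with optimum at least $N^{1-\eps}$ from those with optimum less than $N^{\eps}$.
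\end{corollary}
\begin{proof}
In the construction of Theorem~\ref{thm:incomplete}, let the universe be the set of layers. For every candidate $(i,F,h)$, put into the $i$-th family the set of layers in which this candidate lists $b_i$. The intersection of $K$ chosen sets is the set of layers in which the corresponding assignment is Pareto optimal.\qed
\end{proof}

\section{Conclusion and Future Research}

We studied how well the number of layers in which an assignment is Pareto optimal can be approximated when the number of items is the parameter. Assuming $\FPT\neq\WO$, we determined the exponent of the best ratio for both complete and arbitrary lists. Complete lists do help, since they replace a ratio that is polynomial in $\ell$ by one that depends only on $m$. In both cases, however, serial dictatorship already attains the best possible exponent. Two questions remain open.
\begin{enumerate}
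\item Suppose that the lists are complete and $\opt=\ell$. Is there an \FPT\ algorithm with respect to $m$ whose ratio is $(m!)^{c}$ for some $c<1$? Theorem~\ref{thm:perfect} excludes only single-exponential ratios.
\item Can the constant $\eps$ in Theorems~\ref{thm:complete} and~\ref{thm:incomplete} be replaced by a function of $m$ that tends to zero? In particular, is an exponent of the form $1-\Theta(1/m)$, as in Theorem~\ref{thm:algorithm}, best possible? Our proofs do not show this, because the degree of the polynomial in Lemma~\ref{lem:gap} grows with $r$.
\end{enumerate}
Our reductions for complete lists use essentially arbitrary rankings inside each block. It would therefore also be interesting to know whether structured preferences, such as single-peaked lists, allow better ratios.

\end{document}
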